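# Finite-Memory Implementation of Constant-Composition Distribution Matchers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A constant-composition distribution matcher (CCDM) based on arithmetic coding stores symbol counters and two interval registers. We ask how much memory *any* one-pass CCDM must carry between output symbols when read-only tables and the time index are free. We determine the largest input length exactly for every allocation of states to counter values. For a fixed alphabet size $m$, symbol frequencies bounded away from zero, and long blocks, the optimal rate-loss per symbol is doubly exponentially small in the number of bits stored beside the counters. With $W$ states in total it is $\Theta((\log W/W)^{2/(m-1)})$. Under the same assumptions, keeping the total loss at length $n$ below a sufficiently large constant takes $\frac{m-1}{2}\log_2 n+\log_2\log_2 n+O(1)$ bits. These optimal matchers are inverted from right to left. With $O(\log\log n)$ further bits, matcher and dematcher can both run from left to right.

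## I. Introduction

Probabilistic shaping [1] needs an invertible map from data bits to symbol sequences with prescribed statistics. The CCDM [2] provides one whose codewords all have the same composition. It is usually realized by arithmetic coding (AC), following Ramabadran [3], so that the codeword is produced while the data is read.

Pikus, Xu, and Kramer [4] analyzed this realization with a $(w+1)$-bit mantissa. They bounded the rate-loss by a quantity that decays exponentially in $w$, and showed that the resulting input length is not asymptotically optimal. Their matcher requires $2^w\ge n$, so it stores more than $2\log_2 n$ bits beside its counters. Later designs remove the multiplications [5] or reach a redundancy of three bits for general constraints [6]. They also keep a numerical index in a register, of $\Theta(\log n)$ bits in the case of [6]. So do enumerative coders with rounded weights [7] or banded trellises [8].

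This raises a question: is the exponential law a property of matching with finite registers, or only of AC?

Two recent works bound the memory of related generators. Draper and Saad [9] show that exact online sampling with entropy loss $\varepsilon$ can require $\Omega(\log(1/\varepsilon))$ bits. Zhang and Alanwar [10] study width-limited generators on a balanced type class and find a trade-off governed by its $m-1$ free counts. Neither model asks that the input bits be recoverable, and randomness is free in [10].

We answer the question for all one-pass CCDMs. The optimal input length is given by a Pascal recursion in which each entry keeps a limited number of binary ones. The loss decays *doubly* exponentially in the register length, and no faster. When the counters are also charged, we find the optimal loss up to constant factors and an additive constant. The power of $W$ in this result is the familiar cost of confining the counts, cf. [10]. The logarithmic factor is new and is the cost of an invertible binary input.

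Our first construction reverses and truncates the streaming form [11] of Elias's extractor [12]. As with asymmetric numeral systems [13], its inverse runs in the opposite direction. We therefore give a second construction that keeps the first-in first-out order of AC and still reaches bounded loss with registers of $O(\log\log n)$ bits.

Sec. II defines the model and Sec. III finds the optimal matcher. Sec. IV bounds its loss, Sec. V treats left-to-right dematching, and Sec. VI compares with [4].

Logarithms are binary. The alphabet is $\{1,\dots,m\}$ with $m\ge2$, and $d=m-1$. The composition of a word $s$ is $\gamma(s)$, and $\mathcal T_v$ is the set of words with composition $v$. We write $e_a$ for a unit vector, $|v|=\sum_a v_a$, and $p^v=\prod_a p_a^{v_a}$. The number of binary ones of an integer $y$ is $\operatorname{wt}(y)$. The target composition is $\gamma$, with $|\gamma|=n$ and type $p=\gamma/n$.

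## II. Streaming Distribution Matching

**Definition 1 (Streaming CCDM).** A streaming matcher has state sets $\Sigma_0,\dots,\Sigma_n$ with $|\Sigma_0|=1$. Each state in $\Sigma_i$, $i<n$, has a finite complete binary prefix code, possibly consisting of the empty word alone. The matcher reads bits until they form a word of this code. That word determines the next output symbol and a state in $\Sigma_{i+1}$.

The input is $u\in\{0,1\}^k$ followed by zeros. The matcher is a *streaming CCDM* if it maps $\{0,1\}^k$ injectively into $\mathcal T_\gamma$. Unreachable states are discarded. The *width* is $W=\max_i|\Sigma_i|$, the *memory* is $\log W$ bits, and the *rate-loss* is
$$\Delta=\log|\mathcal T_\gamma|-k .$$

Tables, the time index, and computation within one step are free. Everything else that survives a step is charged, including any knowledge of the position in the input.

Counters are unavoidable in this model. Suppose a state is reached after reading $\pi$ and writing $s$. Then $\pi00\cdots$ is a valid padded input. Its codeword is $sz$, where $z$ depends only on the state. Hence the state determines the remaining composition $v=\gamma-\gamma(s)=\gamma(z)$.

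We call $v$ the *node* of the state and $|v|$ its *level*. A matcher has a *$b$-bit register* if it has at most $2^b$ states at each node.

**Example 1.** Besides the node, the matcher of [4] stores the mantissa of the interval width and the offset of the input point within the interval. It is a streaming CCDM with a $(2w+2)$-bit register.

## III. The Optimal Matcher for a Given Memory

Let $[y]_S$ be the integer obtained from $y$ by keeping its $S$ most significant binary ones. This is the largest integer of weight at most $S$ that does not exceed $y$.

**Theorem 1 (Largest input length).** *Allow $S(v)$ states at each node $v$, with $S(0)\ge1$. Put $Y(0)=1$, put $Y(v)=0$ if $v$ has a negative entry, and otherwise put*
$$Y(v)=\Big[\sum_{a}Y(v-e_a)\Big]_{S(v)} . \tag{1}$$
*For every composition $\gamma$, the largest input length of a streaming CCDM is $\lfloor\log Y(\gamma)\rfloor$. If $Y(\gamma)=0$, no such CCDM exists.*

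*Proof.* Let $N(s)$ count the inputs whose codeword begins with $s$, and let $v=\gamma-\gamma(s)$. Group these inputs by the string $\pi$ read while $s$ is written. The size of each group is a power of two.

Two different strings $\pi,\pi'$ are not prefixes of one another. They must lead to different states, since otherwise $\pi00\cdots$ and $\pi'00\cdots$ would share a codeword. Thus $N(s)$ is a sum of at most $S(v)$ powers of two, and $\operatorname{wt}(N(s))\le S(v)$.

We have $N(s)=\sum_aN(sa)$ for proper prefixes and $N(s)\le1$ for complete codewords. Induction on $|v|$ gives $N(s)\le Y(v)$. The empty prefix gives $2^k\le Y(\gamma)$.

For achievability, create a state $(v,r)$ for each term $2^r$ in the binary expansion of $Y(v)$. At a node $v\ne0$, regard each state $(v-e_a,r')$ as a leaf of size $2^{r'}$. Join two trees of equal size under a new root, and repeat until all sizes differ. This is the carry rule of [11]. The final sizes form the binary expansion of $\sum_aY(v-e_a)$, so each state $(v,r)$ has its own tree of size $2^r$.

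The matcher follows this tree using input bits. It reaches a leaf $(v-e_a,r')$ after $r-r'$ bits, writes $a$, and moves to that state. Started at $(\gamma,k)$ with $k=\lfloor\log Y(\gamma)\rfloor$, it ends at $(0,0)$ after exactly $k$ bits.

The new state and the symbol $a$ determine the leaf, hence the old state and the bits read. The input can therefore be recovered from right to left with the same states. ∎

**Example 2.** For $\gamma=[3,3]$, one state per node gives $Y(\gamma)=8$, and two states give $Y(\gamma)=20$. In the second case, the successors of $[3,2]$ have values $4+2$ and $4$. The two leaves of size $4$ are joined. The resulting state of size $8$ reads one bit, and the state of size $2$ reads none.

## IV. Bounding the Rate-Loss

From now on we fix $m$ and $\delta>0$ and assume
$$p_a\ge\delta\quad\text{for all }a . \tag{2}$$
Positive constants $c,C$, which may change between occurrences, depend only on $m$ and $\delta$. So do implied constants, unless stated otherwise.

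**Theorem 2 (Optimal rate-loss).** *Assume (2). The least rate-loss with a $b$-bit register satisfies*
$$c\,n\,2^{-20\cdot2^b}-C\;\le\;\Delta\;\le\;2n\,2^{-2^b}+1 . \tag{3}$$
*The least rate-loss with width at most $W$, where $W\ge2$, satisfies*
$$c\,n\Big(\frac{\log W}{W}\Big)^{2/d}-C\;\le\;\Delta\;\le\;C\,n\Big(\frac{\log W}{W}\Big)^{2/d}+C . \tag{4}$$
*The upper bound in (3) holds for every alphabet and composition.*

*Proof.* Let $S=2^b$. If $[y]_S<y$ and the last term kept is $2^r$, then $[y]_S\ge(2^S-1)2^r$ and $y-[y]_S<2^r$. Hence $[y]_S\ge(1-2^{-S})y$ for all $y$, and (1) gives
$$\log Y(\gamma)\ge\log|\mathcal T_\gamma|+n\log(1-2^{-S}). \tag{5}$$
Since $-\log(1-x)\le2x$ on $[0,1/2]$, the upper bound in (3) follows. The lower bounds are proved in Appendix A, and the upper bound in (4) in Appendix B. ∎

**Corollary 1 (Memory and divergence).** *Assume (2).*

1. *Fix a sufficiently large constant $\Delta_0$. The shortest register that permits $\Delta\le\Delta_0$ has $\log\log n+O(1)$ bits. The least memory that permits it is*
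$$\frac{m-1}{2}\log n+\log\log n+O(1)\ \text{bits}.$$
*The $O(1)$ terms also depend on $\Delta_0$.*
2. *Fix $W\ge2$, and let $n\to\infty$ with $p\to P_A$. The lower and upper limits of the least normalized divergence between the output and $P_A^n$ are both $\Theta((\log W/W)^{2/d})$.*

*Proof.* By (3) and (4), the thresholds in part 1 are $2^b=\Theta(\log n)$ and $W/\log W=\Theta(n^{d/2})$. For uniform input bits, the normalized divergence is $\mathbb H(p)-k/n+\mathbb D(p\|P_A)=\Delta/n+o(1)$. Part 2 now follows from (4). ∎

Thus the failure of asymptotic optimality noted in [4, Corollary 1] is shared by every streaming CCDM of bounded width.

## V. Dematching from Left to Right

The inverse in Theorem 1 starts at the last symbol, whereas an AC dematcher starts at the first. A *forward dematcher* is a deterministic time-varying machine that reads the codeword from left to right and writes $u$ from left to right. Its states are counted as in Sec. II.

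**Theorem 3 (Forward dematching).** *Assume (2). There is a constant $K_0$ such that, for every integer $K$ with $K_0\le K\le\sqrt n$, some streaming CCDM and forward dematcher have the following properties.*

1. *The rate-loss is at most $Cn/K^2$.*
2. *Each machine has $O(K^d\log^4K)$ states at each time and $O(\log^{m+3}K)$ states at each node.*
3. *Each bit is recovered within $O(\log K)$ symbols of the step at which the matcher reads it.*

*Proof.* The construction is given in Appendix C. ∎

Taking $K=\lfloor\sqrt n\rfloor$ gives bounded loss and delay $O(\log n)$. The registers have $O(\log\log n)$ bits. The memory exceeds the optimum of Corollary 1 by at most $3\log\log n+O(1)$ bits.

The offset of an AC interval depends on the whole past. The construction avoids storing it by cutting each interval into aligned binary blocks whose sizes do not depend on the offset. Once the matcher knows its block, it can forget where that block lies.

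## VI. Results

### A. Register Length

In [4], $n_{\rm MAX}$ denotes the largest length for which the loss, before $k$ is rounded to an integer, is guaranteed to be below one bit. Applying the same criterion to (5) gives the following comparison.

| Matcher | Register bits | Compositions | Guaranteed length |
|---|---|---|---|
| AC with $w=14$ [4] | 30 | balanced binary | about $4440$ |
| Theorem 1 with $S=16$ | 4 | all | at least $45\,000$ |
| Theorem 1 with $S=32$ | 5 | all | at least $2.9\cdot10^9$ |

### B. Total Memory

For binary output, the counter and registers of [4] occupy at least $3\log n-O(1)$ bits under (2). The optimum for bounded loss is $\frac12\log n+\log\log n+O(1)$ bits.

These comparisons concern writable memory only. Stored directly, (1) is a read-only table with $\prod_a(\gamma_a+1)$ entries, which is impractical for large alphabets. AC needs no such table.

## VII. Conclusions

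The states a streaming CCDM needs at a node correspond to the binary ones in a count of continuations. This gives the exact optimal input length and, under (2), the memory for bounded loss to within a constant number of bits. The exponential law of AC can be improved to a doubly exponential one. We have not determined the best constant in the exponent of (3), or whether forward dematching requires any of its extra factor $\log^3K$.

## Appendix A: Proof of the Lower Bounds in Theorem 2

We show that a table which loses little over $T$ levels must contain many entries with $\Omega(\log T)$ ones. As in [9], fractional parts of log-probabilities supply the obstruction. We first perturb the type slightly, so that the argument also covers dyadic types such as $[1/2,1/2]$.

A *$\theta$-walk* $X_0,X_1,\dots$ on $\mathbb Z^m$ takes independent steps, equal to $-e_a$ with probability $\theta_a$. We use two consequences of Stirling's formula. Under (2), and whenever all $\theta_a\ge\delta/2$,
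$$|\mathcal T_\gamma|=\Theta\big(n^{-d/2}2^{n\mathbb H(p)}\big),\qquad \max_v\Pr[X_t=v]\le Ct^{-d/2}. \tag{6}$$

**Lemma 1 (Small gradients).** *Let all $\theta_a\ge\delta/2$. Let $F$ map the points of $\mathbb Z^m$ on levels $i,\dots,i+T$ to $[0,1]$, and suppose that*
$$F(v)\ge\bar F(v):=\sum_a\theta_aF(v-e_a)\qquad\text{for }|v|>i.$$
*Start a $\theta$-walk on level $i+T$ at a point where $F\le\eta$, with $0<\eta\le1$. Then $G(v)=|F(v-e_1)-F(v)|$ satisfies*
$$\sum_{t<T}\mathbb E\,G(X_t)\le C\eta\sqrt{T\ln(e/\eta)} .$$

*Proof.* Put $h(v)=F(v-e_1)-\bar F(v)$ and $\psi(x)=x\ln(e/x)$. On $[0,1]$ the function $\psi$ is nonnegative and increasing, and $\psi''(x)=-1/x$. Every $F(v-e_a)$ is at most $2\bar F(v)/\delta$. Taylor's theorem at $\bar F(v)$ therefore gives
$$\sum_a\theta_a\psi(F(v-e_a))\le\psi(F(v))-\frac{\delta^2h(v)^2}{8\bar F(v)},$$
where $0/0=0$. Summing along the walk yields $\sum_{t<T}\mathbb E[(h^2/\bar F)(X_t)]\le8\psi(\eta)/\delta^2$.

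Since $\mathbb E\bar F(X_t)\le\eta$, the Cauchy–Schwarz inequality gives $\sum_{t<T}\mathbb E|h(X_t)|\le C\sqrt{\psi(\eta)\,T\eta}$. Finally, $G\le|h|+F-\bar F$, and $\sum_{t<T}\mathbb E(F-\bar F)(X_t)\le\eta$ by telescoping. ∎

**Lemma 2 (Sparse tables lose rate).** *Assume (2). There are constants $c_0,T_0>0$ such that the following holds for every integer $T\ge T_0$ and every table (1). Call $v$ rich if $\operatorname{wt}(Y(v))>\frac1{20}\log T$. If each level up to $n$ has at most $c_0T^{d/2}$ rich nodes, then*
$$\log Y(\gamma)\le\log|\mathcal T_\gamma|-cn/T+C .$$

*Proof.* Let $\lambda\in(0,1)$ be a small constant, chosen below. Put $\tau=\lambda/\sqrt T$ and $L=\lfloor T^{0.24}\rfloor$. Terms $o(1)$ refer to $T\to\infty$ with $\lambda$ fixed, uniformly in $p$ and $Y$.

*Step 1: perturbing the type.* For large $T$, distinct fractions with denominators at most $L$ are at least $L^{-2}\ge4\tau$ apart. Hence one of the numbers $-\log p_1$ and $-\log p_1+2\tau$ is at distance at least $\tau$ from all these fractions. Call it $\alpha$. Then
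$$\operatorname{dist}(j\alpha,\mathbb Z)\ge j\tau\qquad(1\le j\le L). \tag{7}$$
Set $\theta_1=2^{-\alpha}$, $\theta_2=p_1+p_2-\theta_1$, and $\theta_a=p_a$ for $a>2$. For large $T$ we have $\theta_a\ge\delta/2$ and $\mathbb D(p\|\theta)\le C_0\tau^2$, where $C_0$ does not depend on $\lambda$. Put $\eta=2(C_0+1)\lambda^2$.

Let $V(v)=Y(v)\theta^v$ and $M_i=\max_{|v|=i}V(v)$. By (1), $V(v)\le\sum_a\theta_aV(v-e_a)$ for $v\neq0$, so $M_i$ is nonincreasing. We claim that
$$M_{i+T}\le(1-\eta)M_i\qquad(0\le i\le n-T). \tag{8}$$
Suppose this fails. Then Lemma 1 applies to $F=1-V/M_i$, with the walk started at a maximizer on level $i+T$.

*Step 2: a segment on which $F$ varies little.* The range $[T/2,T)$ contains at least $T/(3L)$ disjoint windows of $L$ consecutive integers. By Lemma 1, one of them, starting at some $t$, satisfies
$$\sum_{j<L}\mathbb E\,G(X_{t+j})\le\xi L\tau,\qquad \xi=\frac{C\eta\sqrt{\ln(e/\eta)}}{\lambda}.$$
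The number $\xi$ does not depend on $T$ and tends to zero with $\lambda$.

Consider the random segment $Z_j=X_t-je_1$, $0\le j<L$. The likelihood ratio of $X_s-e_1$ with respect to $X_{s+1}$ is $N_1/((s+1)\theta_1)$, where $N_1$ counts the steps $-e_1$. Its standard deviation is $O(s^{-1/2})$. By the triangle inequality, the laws of $Z_j$ and $X_{t+j}$ are within $CL/\sqrt T$ in total variation.

Put $\tilde G=\min\{G,L\tau\}$. Since $L^2/\sqrt T\to0$, we obtain
$$\mathbb E\sum_{j<L}\tilde G(Z_j)\le(\xi+o(1))L\tau . \tag{9}$$

*Step 3: counting the points of the segment.* By Markov's inequality and the total variation bound, the expected number of $j$ with $F(Z_j)>1/2$ is at most $(2\eta+o(1))L$. By (6), the expected number of rich $Z_j$ is at most $L/4$ if $c_0$ is small. Call all remaining indices *poor*.

A poor index $j$ has $Y(Z_j)>0$. Its *signature* consists of the $q=\lceil\log(4/\tau)\rceil$ binary digits after the leading one of $Y(Z_j)$, padded with zeros if necessary. Since $q\ge\frac12\log T$, a signature has at most $q/10$ ones. The binary entropy of $1/10$ is below $0.47$, so the number of signatures is at most
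$$2^{0.47q}\le(8/\lambda)^{0.47}T^{0.235}=o(L).$$

Suppose poor indices $j<j'$ share a signature. Then $\log Y(Z_{j'})-\log Y(Z_j)$ is within $\tau/2$ of an integer. By (7),
$$|\log V(Z_{j'})-\log V(Z_j)|\ge(j'-j)\tau-\tau/2\ge(j'-j)\tau/2 .$$
Both values of $V/M_i$ lie in $[1/2,1]$, where $\log$ has slope below $3$. Hence $|F(Z_{j'})-F(Z_j)|\ge(j'-j)\tau/6$, and so
$$\sum_{j\le l<j'}\tilde G(Z_l)\ge(j'-j)\tau/6 . \tag{10}$$
Truncation does not affect this bound, because a truncated term alone contributes $L\tau$.

Every poor index that is not the last with its signature starts such an interval $[j,j')$. Choosing intervals greedily from the left gives disjoint intervals that cover all these indices. By (9) and (10), the expected number of poor indices is at most $(6\xi+o(1))L$.

Adding the three counts gives $1\le2\eta+\frac14+6\xi+o(1)$. This is false once $\lambda$ is small and $T_0$ is large, which proves (8).

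*Step 4: iteration.* Since $Y(v)\le|\mathcal T_v|$, (6) gives $M_{\lceil n/2\rceil}\le Cn^{-d/2}$. Starting from this level, apply (8) $\lfloor n/(2T)\rfloor$ times. Using $\log(1-\eta)\le-\eta$ and (6) again,
$$\begin{aligned}\log Y(\gamma)&=\log V(\gamma)+n\mathbb H(p)+n\mathbb D(p\|\theta)\\&\le\log|\mathcal T_\gamma|-\frac{\eta n}{2T}+\frac{C_0\lambda^2n}{T}+C\\&=\log|\mathcal T_\gamma|-\frac{\lambda^2n}{T}+C .\qquad∎\end{aligned}$$

We can now prove the lower bounds. Given a streaming CCDM, let $S(v)$ be its number of states at $v$ and form the table (1). Theorem 1 gives $k\le\log Y(\gamma)$.

For (3), take $T=\lceil\max\{T_0,2^{20\cdot2^b}\}\rceil$. No node is rich, so Lemma 2 applies.

For (4), take $T=\lceil C_1(W/\log W)^{2/d}\rceil$ with a constant $C_1\ge\max\{1,T_0\}$. As $W/\log W\ge W^{1/3}$, each level has at most $20W/\log T\le30dW/\log W$ rich nodes. This is at most $c_0T^{d/2}$ if $C_1$ is large, and Lemma 2 applies again. ∎

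## Appendix B: Proof of the Upper Bound in (4)

For an integer $K$ and a constant $\kappa\ge1$, define
$$\beta=2^{\kappa/K^2},\qquad g(v)=\beta^{-|v|}p^{-v},\qquad\rho=K^{-d-3}.$$
For large $K$,
$$g(v-e_a)=\beta p_a\,g(v)\le(1-\delta/2)\,g(v). \tag{11}$$
In particular, $g\ge1$ on nonnegative nodes. Let $\mu(v)$ be the largest power of two not exceeding $\max\{1,\rho g(v)\}$, so that $\mu(v)>\rho g(v)/2$.

The *tube* consists of the nonnegative nodes with $\|v-|v|p\|_\infty\le2mK$. It has $O(K^d)$ nodes on each level.

**Lemma 3 (A table on the tube).** *Assume (2). There are constants $\kappa,K_0$ such that, for $K_0\le K\le\sqrt n$, some nonnegative integer table $\tilde Y$ has the following properties.*

- *(a) $\tilde Y(0)=1$, and $\tilde Y$ vanishes outside the tube.*
- *(b) $\tilde Y(v)$ is a multiple of $\mu(v)$ and is at most $g(v)$.*
- *(c) If $v\ne0$ and $\tilde Y(v)>0$, then $\sum_a\tilde Y(v-e_a)\ge\tilde Y(v)+\lfloor\rho g(v)\rfloor$.*
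- *(d) $\log\tilde Y(\gamma)\ge\log|\mathcal T_\gamma|-Cn/K^2$.*

*Proof.* Impose (a). For $v\ne0$ in the tube, let $\tilde Y(v)$ be the largest multiple of $\mu(v)$ not exceeding
$$\min\Big\{g(v),\ \Big(\sum_a\tilde Y(v-e_a)-\lfloor\rho g(v)\rfloor\Big)^+\Big\}.$$
Then (b) and (c) hold. Rounding $g(v)$ down loses at most half of it, and rounding an integer down loses at most $\mu(v)-1\le\rho g(v)$. So at these nodes $U=\tilde Y/g$ satisfies
$$U(v)\ge\min\Big\{\tfrac12,\ \beta\sum_ap_aU(v-e_a)\Big\}-2\rho . \tag{12}$$

We prove (d) by the standard block argument for confined walks. Choose levels $0=i_0<\dots<i_J=n$ with gaps in $[K^2,2K^2]$. The *core* $\mathcal K_j$ consists of the nonnegative nodes on level $i_j$ with $\|v-i_jp\|_\infty\le K$. Then $\mathcal K_0=\{0\}$, $\gamma\in\mathcal K_J$, and $|\mathcal K_j|\ge c_2K^d$ for $j\ge1$.

Let $Q(v,v')$ be the probability that a $p$-walk from $v$ reaches $v'$ while staying in the tube. We claim that
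$$Q(v,v')\ge c_1K^{-d}\qquad(v\in\mathcal K_{j+1},\ v'\in\mathcal K_j). \tag{13}$$
Without the tube condition, such a bound follows from Stirling's formula.

Conditioned on the endpoint, the $l=|v-v'|$ steps are in uniformly random order. Let $\zeta_i$ be the deviation of one coordinate from the straight segment after $i$ steps. Then $\zeta_i/(l-i)$ is a martingale and $\operatorname{Var}\zeta_i\le i/4$. Doob's inequality on the first half, and on the reversed second half, gives $\Pr[\max_i|\zeta_i|\ge x]\le l/x^2$.

With $x=2\sqrt m\,K$, all coordinates stay within $x$ of the segment with probability at least $1/2$. Since $1+2\sqrt m\le2m$, this proves (13).

Suppose now that $U\ge x$ on $\mathcal K_j$, that $1\le\tilde\beta\le\beta$, and that $x\tilde\beta^{2K^2}\le1/2$. Induction on $l$ using (12) gives, for $|v|=i_j+l$ and $l\le2K^2$,
$$U(v)\ge\tilde\beta^{\,l}\Big(x\sum_{v'\in\mathcal K_j}Q(v,v')-2\rho l\Big). \tag{14}$$
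Outside the tube the right-hand side is nonpositive. Note that $2\rho l\le4K^{-d-1}$.

Put $x_0=c_1K^{-d}/4$. Choose $\kappa$ with $2^\kappa c_1c_2\ge2$, and then choose $K_0$ large. With $x=1/2$ and $\tilde\beta=1$, (14) gives $U\ge x_0$ on $\mathcal K_1$. With $x=x_0$ and $\tilde\beta=\beta$, it gives $U\ge2^\kappa x_0c_1c_2/2\ge x_0$ on each later core in turn. Therefore
$$\tilde Y(\gamma)\ge x_0\,2^{n\mathbb H(p)-\kappa n/K^2}.$$
Property (d) follows from (6) and $K\le\sqrt n$. ∎

To prove the upper bound, apply Theorem 1 with $S(v)=\operatorname{wt}(\tilde Y(v))$. By (c) and induction, $Y\ge\tilde Y$, so (d) gives $\Delta\le Cn/K^2$. By (b), $\tilde Y(v)/\mu(v)<2/\rho$. Hence $S(v)=O(\log K)$ and the width is $O(K^d\log K)$.

Take $K=\lfloor\min\{\sqrt n,\ c(W/\log W)^{1/d}\}\rfloor$ with $c$ small. The width is then at most $W$, and (4) follows if $K\ge K_0$. If $K<K_0$, then $n$ or $W$ is bounded by a constant. In that case the matcher with $k=0$, whose loss is at most $n\log m$, suffices. ∎

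## Appendix C: Proof of Theorem 3

An *aligned block* is an integer interval $[j2^r,(j+1)2^r)$. Every positive integer has a unique expansion $y=\sum_{r<h}y_r2^r$ with digits $y_r\in\{1,2\}$. It satisfies $h\le\log(y+1)$ and $2^{h-1}>y/4$.

Dissections of the following kind are known in cryptography as uniform or universal range covers [14], [15].

**Lemma 4 (Offset-independent dissection).** *Every integer interval $[x,x+y)$ is a disjoint union of aligned blocks, exactly $y_r$ of which have length $2^r$.*

*Proof.* If $y$ is odd, remove one cell at the odd endpoint. If $y$ is even, remove one cell at each end when the endpoints are odd, and two cells at one end otherwise. This removes $y_0$ cells and leaves even endpoints. Halve the interval and repeat. ∎

Take the table of Lemma 3. At a node with $\tilde Y(v)>0$, expand $\tilde Y(v)/\mu(v)$ with digits $1$ and $2$, and multiply by $\mu(v)$. This writes $\tilde Y(v)$ as a sum of powers of two, which we call the *bins* of $v$. There are at most $B=2\log(2/\rho+1)=O(\log K)$ bins, each of size at least $\mu(v)$.

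Let $\ell=O(\log K)$ be the least integer with $B(1-\delta/2)^\ell\le\rho$. The *value* of a word $\omega$ at $v$ is $\tilde Y(v-\gamma(\omega))$. By (b) and (11), a word of length $\ell$ has value at most
$$\rho g(v)/B<\mu(v). \tag{15}$$

*Step 1: a dictionary for each node.* Let $v\ne0$ and $\tilde Y(v)>0$. Fill the bins of $v$ one after another while visiting nonempty words depth-first, beginning with the $m$ single symbols.

- Skip a word of value zero.
- Otherwise, if its value fits into the free space of the current bin, or if its length is $\ell$, make it a *phrase* and assign it to that bin.
- In all other cases, *expand* it by visiting its $m$ extensions.

Close a bin as soon as its load reaches or exceeds its size, and stop when all bins are closed. The phrases form a prefix-free set. A word that leads to node $0$ has value one and is never expanded.

All bins do get closed. By (c), expansion never reduces the total value, so an exhausted traversal would produce phrases of total value at least $\tilde Y(v)+\lfloor\rho g(v)\rfloor$. Only phrases of length $\ell$ can overflow a bin, at most one per bin. By (15), the total overflow is an integer not exceeding $\rho g(v)$. Thus no bin can remain open.

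An expanded word has value greater than the free space. The current bin therefore closes before the traversal leaves its subtree. Hence there are at most $B$ expanded words of each length, and at most $mB\ell$ phrases in total.

*Step 2: a prefix code for each bin.* Consider a bin of size $2^r$. Give its phrases consecutive intervals starting at $0$, with lengths equal to their values. Order them by decreasing $\mu(v')$, where $v'=v-\gamma(\omega)$. By (b), each interval then starts at a multiple of its own $\mu(v')$.

Lemma 4, scaled by $\mu(v')$, cuts this interval into aligned blocks, one for each bin of $v'$ and of the same size. No phrase has value above $2^r$, by the fitting rule and (15). So each block lies inside $[0,2^r)$ or is disjoint from it, and the blocks inside partition it.

A block of length $2^{r'}$ has an address of $r-r'$ bits. These addresses form a complete prefix code, whose words are labeled by distinct pairs consisting of a phrase and a bin of its end node.

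*Step 3: the matcher.* Start in a largest bin of $\gamma$, and let $2^k$ be its size. Since $2^k>\tilde Y(\gamma)/4$, (d) gives $\Delta\le Cn/K^2$.

In each bin, read an address, write its phrase one symbol at a time, and move to the indicated bin. Node $0$ has a single bin of size one. So exactly $k$ bits are read, and the output has composition $\gamma$. The matcher stores the node at which the current phrase began, the phrase, and the next bin. Its position within the phrase follows from the time.

*Step 4: the dematcher.* The dictionary at a node is prefix-free and is common to all its bins. The codeword can therefore be parsed from the left into phrases $\omega_1,\omega_2,\dots$.

Each phrase belongs to exactly one bin. Hence $\omega_{j+1}$ identifies the bin entered after $\omega_j$. Together with $\omega_j$ and its starting node, this determines the $j$th address, which the dematcher writes. The last address is determined because node $0$ has only one bin. This proves injectivity, with delay at most $2\ell$.

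The dematcher stores $\omega_j$, its starting node, and the part of $\omega_{j+1}$ read so far. That part is empty or an expanded word, and its length follows from the time. It therefore has at most $B$ possibilities.

For either machine, each stored starting node thus accounts for at most $mB^2\ell=O(\log^3K)$ states at a given time. There are $O(\ell K^d)$ possible starting nodes at that time, and at most $(2\ell+1)^m$ for a given current node. This gives both state bounds. ∎

## References

[1] G. Böcherer, F. Steiner, and P. Schulte, "Bandwidth efficient and rate-matched low-density parity-check coded modulation," *IEEE Trans. Commun.*, vol. 63, no. 12, 2015.

[2] P. Schulte and G. Böcherer, "Constant composition distribution matching," *IEEE Trans. Inf. Theory*, vol. 62, no. 1, 2016.

[3] T. V. Ramabadran, "A coding scheme for m-out-of-n codes," *IEEE Trans. Commun.*, vol. 38, no. 8, 1990.

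[4] M. Pikus, W. Xu, and G. Kramer, "Finite-precision implementation of arithmetic coding based distribution matchers," arXiv:1907.12066.

[5] Y. C. Gültekin, F. M. J. Willems, and A. Alvarado, "Log-CCDM: Distribution matching via multiplication-free arithmetic coding," arXiv:2207.04040.

[6] B. Ryabko, "Arithmetic coding as a tool for accelerating constrained codes," arXiv:2612.50020.

[7] K. A. S. Immink, "A practical method for approaching the channel capacity of constrained channels," *IEEE Trans. Inf. Theory*, vol. 43, no. 5, 1997.

[8] Y. C. Gültekin, F. M. J. Willems, and A. Alvarado, "Band-ESS: Streaming enumerative coding with applications to probabilistic shaping," arXiv:2208.07111.

[9] T. L. Draper and F. A. Saad, "Space–entropy lower bounds for random sampling," arXiv:2607.14503.

[10] Z. Zhang and A. Alanwar, "The cost of conservation: Coordination-memory laws for exact-support generation," arXiv:2609.26126, Appendix J.

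[11] R. Blume-Kohout, S. Croke, and D. Gottesman, "Streaming universal distortion-free entanglement concentration," arXiv:0910.5952.

[12] P. Elias, "The efficient construction of an unbiased random sequence," *Ann. Math. Statist.*, vol. 43, no. 3, 1972.

[13] J. Duda, "Asymmetric numeral systems: Entropy coding combining speed of Huffman coding with compression rate of arithmetic coding," arXiv:1311.2540.

[14] A. Kiayias, S. Papadopoulos, N. Triandopoulos, and T. Zacharias, "Delegatable pseudorandom functions and applications," in *Proc. ACM CCS*, 2013.

[15] S. Faber, S. Jarecki, H. Krawczyk, Q. Nguyen, M. Rosu, and M. Steiner, "Rich queries on encrypted data: Beyond exact matches," in *Proc. ESORICS*, 2015.
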